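\documentclass[a4paper]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\MP}{\underline{MP}}
\newcommand{\NPcoNP}{\mathsf{NP}\cap\mathsf{coNP}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\title{Interval mean-payoff games as threshold games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interval mean-payoff game, Eve must steer the liminf average weight of a play into a given union of $r$ intervals. Hunter and Raskin solved these games in polynomial space with a recursive algorithm, and conjectured that the problem is in $\NPcoNP$. We show that such a game has the same winner as one ordinary mean-payoff game, which can be built in polynomial time if the endpoints are rational. The proof is a single simulation argument, identical for both players and free of induction. It yields the polynomial space bound, the conjecture and, for each fixed $r$, the explicit time and space bounds of Hunter and Raskin. To make the constants in those bounds independent of $r$, we add a short step that reuses their recursion.
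\end{abstract}

\section{Introduction}

In a mean-payoff game two players, Eve and Adam, build an infinite path in a weighted graph, and the payoff is its long-run average weight. The classical \emph{threshold problem} asks whether Eve can guarantee a non-negative payoff. Positional strategies suffice for both players~\cite{em79}, the problem lies in $\NPcoNP$~\cite{zp96}, and value iteration solves it in pseudo-polynomial time~\cite{bcdgr11}.

Hunter and Raskin~\cite{hr14} replaced the threshold by a union of $r$ intervals, for four kinds of payoff. Our subject is their main theorem on mean-payoff~\cite[Theorem~2]{hr14}: on a graph $(V,E)$ with integer weights bounded by $W$, the winner can be decided in time $O(|V|^{2r}\cdot|E|\cdot W)$ and space $O(r\cdot|V|\cdot\log(|E|\cdot W))$. We know of no proof other than theirs. It is an induction on the interval boundaries, containing a second induction on a sequence of subgames. The two players need separate arguments, and each step merges a positional strategy with an inductively given one that may use infinite memory.

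We instead let the players \emph{challenge} each other to raise the average to a named interval, and charge a toll for changing the challenge. The result is an ordinary threshold game, and a positional strategy that wins it directly gives a winning strategy in the interval game. No induction or subgame is involved, and open, closed and singleton intervals are treated alike.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
 & Single interval & Multiple intervals\\
\hline\hline
Hunter and Raskin~\cite{hr14} & $\NPcoNP$ & $\mathsf{PSPACE}$\\
\hline
This paper & \multicolumn{2}{c|}{$\NPcoNP$}\\
\hline
This paper with the preprint~\cite{com26} & \multicolumn{2}{c|}{$\mathsf{PTIME}$}\\
\hline
\end{tabular}
\caption{Upper bounds for interval mean-payoff games (weights and rational endpoints in binary)}\label{tab:summary}
\end{center}
\end{table}

The reduction has the following consequences (see Table~\ref{tab:summary}).
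\begin{itemize}
\item For rational endpoints, interval mean-payoff games are polynomially equivalent to threshold games. This gives both complexity classes obtained in~\cite{hr14} at once, and proves Conjecture~1 of that paper.
\item For each fixed $r$, one run of value iteration meets the time and space bounds quoted above.
\item The constants in that run depend on $r$. To make them absolute, and so recover the theorem in full, we solve the game level by level. This last step follows the recursion of~\cite{hr14}, and we do not claim to simplify the recursion itself. Its merging of strategies, however, becomes an observation about simple cycles.
\end{itemize}

Two ideas in the reduction are borrowed. Steering by the running average comes from the proof in~\cite{hr14}, where it is also observed that a winning strategy can be assembled from $2r$ positional ones. The exponentially spaced tolls come from the reduction of parity games to mean-payoff games~\cite{jur98}. The closest related result is that mean-payoff parity games, which also require infinite memory, are in $\NPcoNP$~\cite{cd10,bmou11}. We do not use it, nor any lemma of~\cite{hr14}.

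\paragraph{Structure of the paper} Section~\ref{sec:prelim} fixes notation and recalls two classical facts. Section~\ref{sec:challenge} contains the reduction, and Section~\ref{sec:bounds} derives the explicit bounds.

\section{Preliminaries}\label{sec:prelim}

A \emph{game graph} $G=(V,V_\exists,E,w)$ is a finite directed graph with integer edge weights in which every vertex has a successor. Eve owns the vertices in $V_\exists$ and Adam owns the others. We write $n=|V|$, and $W\geq 1$ for a bound on the absolute values of the weights. The owner of the current vertex chooses the next edge, and the resulting infinite path $\pi$ is a \emph{play}. A \emph{strategy} prescribes a player's choices as a function of the past, and is \emph{positional} if it only looks at the current vertex. With $w(\pi[..k])$ denoting the total weight of the first $k$ edges, the \emph{payoff} of $\pi$ is
\[ \MP(\pi)=\liminf_{k\to\infty}\frac{w(\pi[..k])}{k}. \]
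It does not depend on any finite prefix of $\pi$. A \emph{cycle mean} is the average weight of a simple cycle of $G$. There are finitely many cycle means, each a fraction in $[-W,W]$ with denominator at most $n$.

\subsection{Interval games}

Let $I$ be a union of $r$ real intervals. In the \emph{interval game} $(G,I)$, Eve wins the plays with payoff in $I$ and Adam wins the rest. The maximal intervals of $I$ and of $\mathbb{R}\setminus I$ partition the line into \emph{blocks}
\[ J_0<J_1<\dots<J_d, \qquad d\leq 2r. \]
Blocks inside $I$ belong to Eve and the others to Adam, so ownership alternates. We ignore the trivial case $d=0$. The indices $1,\dots,d$ are called \emph{levels}, and level $i$ belongs to the owner of $J_i$. A number is \emph{high for $i$} if it lies in $J_i\cup\dots\cup J_d$, and \emph{low for $i$} otherwise.

In statements about complexity classes, finite endpoints are rationals written in binary. In the explicit bounds they may be arbitrary reals. There an arithmetic operation or a comparison with an endpoint counts as one step, and the read-only input does not count as space.

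\subsection{Threshold games}

The \emph{threshold game} on a game graph is the case $I=[0,\infty)$. A cycle \emph{favours} Eve if its weight is positive, and Adam if its weight is negative. The following facts hold for the threshold game on any game graph with no simple cycle of weight $0$.

\begin{fact}[\cite{em79}]\label{fact:positional}
From every vertex, one of the players has a winning strategy. Each player has a positional strategy under which every simple cycle reachable from that player's winning region favours that player.
\end{fact}

\begin{fact}[\cite{bcdgr11}]\label{fact:iteration}
Let $L\geq1$. If all weights are at least $-L$, or all are at most $L$, then the winning regions can be computed in time $O(|V|\cdot|E|\cdot L)$ and space $O(|V|\cdot\log(|E|\cdot L))$.
\end{fact}

In the first case of Fact~\ref{fact:iteration} the algorithm is value iteration for energy games, which keeps at each vertex a counter bounded by $|V|\cdot L$. The second case follows by negating the weights and exchanging the players.

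\section{Challenge games}\label{sec:challenge}

In this section we turn $(G,I)$ into a threshold game $H$ with the same winner. Informally, a player who names a level $j$ of the opponent challenges the opponent to make the average high for $j$. Only the lower of the two challenges is heard. Tolls prevent a challenger from profiting by counting only selected steps.

\subsection{Construction}

For each level $j$ fix a fraction $p_j/q_j\in[-W-1,W+1]$, with $1\leq q_j\leq 2n$, that lies strictly above all cycle means low for $j$ and strictly below all cycle means high for $j$. To find one, consider the fractions in $[-W,W]$ with denominator at most $n$. Let $x/y$ be the greatest low one and $x'/y'$ the least high one, and take $(x+x')/(y+y')$. If there is no low one take $-W-1$, and if there is no high one take $W+1$. A binary search for each denominator does this in $O(n\log(2nW))$ steps.

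Put $B=6nW$ and $K=3nd$, so that $|q_jw(e)-p_j|\leq B$ for every edge $e$. Let $s_j=1$ if level $j$ belongs to Eve, and $s_j=-1$ otherwise.

The \emph{challenge game} $H$ is a threshold game played in rounds. A round starts at a vertex $(v,i)$, where $v\in V$ and $i$ records the level of the previous round. It has three moves.
\begin{enumerate}
\item Adam names $a$, which is a level of Eve or $d$, and moves to $(v,i,a)$.
\item Eve names $b$, which is a level of Adam or $d$, and moves to $(v,i,a,b)$. The \emph{level of the round} is $j=\min(a,b)$.
\item The owner of $v$ chooses an edge $e=(v,u)$ of $G$ and moves to $(u,j)$.
\end{enumerate}
The first two moves have weight $0$. The third has weight
\[ s_j\,\big(q_jw(e)-p_j\big), \]
to which we add, if $j\neq i$, the \emph{toll} $s_mK^{d-m}B$, where $m=\min(i,j)$.

\begin{lemma}\label{lem:cycles}
Let $C$ be a simple cycle of $H$, and let $m$ be the least level of its rounds.
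\begin{enumerate}
\item[(a)] If all rounds of $C$ have level $m$, then $C$ projects to a simple cycle of $G$. It favours the owner of $m$ if the mean of that cycle is high for $m$, and the other player if it is low.
\item[(b)] Otherwise $C$ favours the owner of $m$.
\end{enumerate}
In particular, no simple cycle of $H$ has weight $0$.
\end{lemma}

\begin{proof}
The rounds of $C$ start at distinct vertices $(v,i)$. In case (a) there are no tolls, and the claim follows from the choice of $p_m/q_m$. In case (b) we have $m<d$, and the toll $s_mK^{d-m}B$ occurs at least once. Apart from tolls of this value, each of the at most $nd$ rounds contributes at most $B+K^{d-m-1}B\leq 2K^{d-m-1}B$ in absolute value. Since $2nd<K$, the weight of $C$ has sign $s_m$.
\end{proof}

\subsection{Winning strategies}

The winner of $H$ plays on $G$ by imagining a challenge whenever the running average is too low.

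\begin{lemma}\label{lem:simulation}
Let $P$ be either player. Suppose $P$ has a positional strategy $\sigma$ in $H$ under which every simple cycle reachable from $(v,i_0)$ favours $P$. Then $P$ wins $(G,I)$ from $v$.
\end{lemma}

\begin{proof}
Let $Q$ be the opponent. For each level $i$ of $P$ choose a target $t_i\in J_i$ that exceeds no cycle mean high for $i$. The minimum of these cycle means and one arbitrary point of $J_i$ will do.

While a play $\pi$ unfolds in $G$, player $P$ runs a play of $H$ from $(v,i_0)$ over the same edges, following $\sigma$. The names of $Q$ are supplied by this rule:
\begin{quote}
After $k$ rounds, $Q$ names the least level $i$ of $P$ with $w(\pi[..k])<k\,t_i$, or $d$ if there is none.
\end{quote}
The rule depends only on earlier rounds, so it does not matter who names first.

Let $\ell$ be the least level that occurs infinitely often, and fix $k_0$ such that all rounds after the first $k_0$ have level at least $\ell$. Cutting out cycles as they close shows that
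\begin{quote}
$(*)$ any stretch of consecutive rounds of level $\ell$ splits into at most $n$ rounds and some simple cycles of type (a), all of which favour $P$.
\end{quote}

\emph{Suppose $\ell$ belongs to $P$.} We show that $\MP(\pi)\in J_\ell$. Let $S_k=w(\pi[..k])-k\,t_\ell$, which changes by at most $c=W+|t_\ell|$ per round. By Lemma~\ref{lem:cycles}(a), the cycles in $(*)$ have mean at least $t_\ell$ in $G$. So $S_k$ drops by at most $nc$ over any stretch of level $\ell$. Whenever $k\geq k_0$ and $S_k<0$, player $Q$ names a level at most $\ell$, so the next round has level exactly $\ell$. Hence
\[ S_k\geq\min(0,S_{k_0})-(n+1)c\qquad\text{for all }k\geq k_0, \]
and $\MP(\pi)\geq t_\ell$. If $\ell=d$ we are done. If $\ell<d$ then only $Q$ can name $\ell$, so $S_k<0$ infinitely often and $\MP(\pi)=t_\ell$.

\emph{Suppose $\ell$ belongs to $Q$.} We show that $\MP(\pi)\in J_{\ell-1}$. If the level rose above $\ell$ infinitely often, some edge of $H$ that raises the level from $\ell$ would be used twice after round $k_0$. It would then lie on a simple cycle made of edges used after round $k_0$. By Lemma~\ref{lem:cycles}(b) that cycle would favour $Q$, which is impossible. So the level is eventually always $\ell$. By $(*)$ and Lemma~\ref{lem:cycles}(a), $\MP(\pi)$ is at most the greatest cycle mean low for $\ell$, and is therefore low for $\ell$. If $\ell=1$ we are done. If $\ell>1$ then $\ell-1$ is a level of $P$, and $Q$ names no level below $\ell$ after round $k_0$. Thus $w(\pi[..k])\geq k\,t_{\ell-1}$ for all $k\geq k_0$, and $\MP(\pi)\geq t_{\ell-1}$.

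In both cases the payoff lies in a block of $P$.
\end{proof}

By Fact~\ref{fact:positional}, Lemma~\ref{lem:simulation} applies to whichever player wins $H$. The graph $H$ has $O(nd^3)$ vertices and $O(|E|d^3)$ edges, and its weights have $O(d\log K+\log B)$ bits. We have proved the following.

\begin{theorem}\label{thm:reduction}
For every vertex $v$ and level $i$, the player who wins the threshold game $H$ from $(v,i)$ wins the interval game $(G,I)$ from $v$. If the endpoints of $I$ are rational, $H$ can be constructed in polynomial time.
\end{theorem}

The threshold problem is itself an interval problem, and it is in $\NPcoNP$~\cite{zp96}. This settles Conjecture~1 of~\cite{hr14}.

\begin{corollary}
Deciding the winner of an interval mean-payoff game with rational endpoints is polynomially equivalent to the mean-payoff threshold problem. In particular it is in $\NPcoNP$, and hence in $\mathsf{PSPACE}$.
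\end{corollary}

A recent preprint of Comin~\cite[Theorem~1]{com26}, refining a result of OpenAI, computes the values of integer-weighted mean-payoff games with polynomially many operations on numbers of polynomial length. Together with Theorem~\ref{thm:reduction} it gives the last row of Table~\ref{tab:summary}. Nothing else in this paper depends on it.

\section{Upper bounds}\label{sec:bounds}

\subsection{Fixed number of intervals}

Let $d$ be fixed and put $D=\max(d,2)\leq 2r$. Then $H$ has $O(n)$ vertices and $O(|E|)$ edges. It need not be stored, since its edges and weights can be read off from those of $G$. The largest toll, with $m=1$, always benefits the owner of level $1$. So every weight that is against this player has absolute value at most $L=2K^{D-2}B=O(n^{D-1}W)$. One application of Fact~\ref{fact:iteration} now gives the bounds of~\cite{hr14} for each fixed $r$.

\begin{corollary}\label{cor:fixed}
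For fixed $d$, the winning regions of $(G,I)$ can be computed in time $O(n^{\max(d,2)}\cdot|E|\cdot W)$ and space $O(n\cdot\log(|E|\cdot W))$.
\end{corollary}

\subsection{Arbitrarily many intervals}

It remains to remove the dependence of the constants on $r$. We use Corollary~\ref{cor:fixed} only for games with at most two levels, and strip off the other levels in the order used by Algorithm~1 of~\cite{hr14}.

Let $\Gamma_i$ be the interval condition obtained by giving all of $J_0,\dots,J_{i-1}$ to the owner of $J_{i-1}$. Its levels keep the numbers $i,\dots,d$, and $\Gamma_1$ is the original condition. Let $T_i$ be the one-level condition in which the owner of $i$ wins exactly the payoffs high for $i$. Below, $P$ is the owner of $i$ and $Q$ is the opponent.

\begin{lemma}\label{lem:glue}
Let $i<d$. If $P$ wins both $T_i$ and $\Gamma_{i+1}$ from every vertex of a game graph, then $P$ wins $\Gamma_i$ from every vertex.
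\end{lemma}

\begin{proof}
By Theorem~\ref{thm:reduction} and Fact~\ref{fact:positional}, $P$ has positional strategies in the challenge games of $T_i$ and $\Gamma_{i+1}$ under which all simple cycles favour $P$. The first amounts to a positional strategy on $G$. In the challenge game of $\Gamma_i$, let $P$ use the first to choose edges in rounds of level $i$, use the second wherever it is defined, and make fixed arbitrary choices elsewhere. A simple cycle consistent with this strategy stays at level $i$, avoids level $i$, or is of type (b) with least level $i$. The criterion of Lemma~\ref{lem:cycles} depends only on levels and on means in $G$, so in each case the cycle favours $P$. Now apply Lemma~\ref{lem:simulation}.
\end{proof}

For $i\geq d-1$ we solve $\Gamma_i$ by Corollary~\ref{cor:fixed}. For $i<d-1$ we repeat the following while the graph is non-empty.
\begin{enumerate}
\item Let $A$ be the winning region of $Q$ for $T_i$. If this is empty, let $A$ be the winning region of $Q$ for $\Gamma_{i+1}$, computed recursively.
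\item If $A$ is still empty, award all remaining vertices to $P$ and stop. Otherwise award $A$ to $Q$ and delete it.
\end{enumerate}
The award to $P$ is justified by Lemma~\ref{lem:glue}. The award to $Q$ is correct because a payoff that wins $T_i$ or $\Gamma_{i+1}$ for $Q$ also wins $\Gamma_i$ for $Q$. As $A$ is the whole winning region of $Q$ for a prefix-independent condition, from outside $A$ player $Q$ has no edge into $A$ and $P$ can avoid it. Moreover $P$ loses $\Gamma_i$ by entering it. So deleting $A$ leaves a game graph with the same winners.

Each call makes at most $n$ passes. Its running time $\tau_i$ therefore satisfies
\[ \tau_i\leq n\,(\tau_{i+1}+\tau)\quad(i<d-1),\qquad \tau_i\leq\tau\quad(i\geq d-1), \]
where $\tau=O(n^2\cdot|E|\cdot W)$ with an absolute constant. We may assume $n\geq2$, as otherwise there is only one play. Then $\tau_1\leq 3n^{D-2}\tau$, where again $D=\max(d,2)\leq 2r$. The space used is one set of vertices for each of at most $d$ active calls, plus that of one run of value iteration. This is Theorem~2 of~\cite{hr14}.

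\begin{theorem}
For every game graph $G$ and every union $I$ of $r$ real intervals, the winning regions of the interval mean-payoff game $(G,I)$ can be computed in time $O(|V|^{2r}\cdot|E|\cdot W)$ and simultaneously in space $O(r\cdot|V|\cdot\log(|E|\cdot W))$. The constants are absolute, in the cost model of Section~\ref{sec:prelim}.
\end{theorem}

\end{document}
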